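# Approximation results for the weighted H-partition problem: differential ratios that do not depend on H

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monnot and Toulouse proved that the weighted $P_k$-partition problem has differential ratio $1/2$ for $k=4$, and of order $1/k$ in general. We show that the size of the parts need not affect the ratio. For every fixed graph $H$ and every $\varepsilon>0$, partial enumeration followed by local search gives a $(1/3-\varepsilon)$-differential approximation for weighted $H$-partition. More generally, suppose that the parts have a fixed size $k$ and that their weight is a sum of terms on at most $r$ vertices. The same algorithm then achieves $1/(r^2+1)-\varepsilon$. Unless $\mathbf P=\mathbf{NP}$, no ratio valid for all $k$ exceeds $1/2$ for graphs, or $24/(r+1)^2$ in general. The best such ratio is thus $\Theta(1/r^2)$, whereas maximization with nonnegative terms admits standard ratio $1/(r+1)$. For cliques of *at most* $k$ vertices with signed edge weights, the differential threshold over all fixed $k$ is exactly $1/2$, again unless $\mathbf P=\mathbf{NP}$. We also obtain ratio $1/2$ for $P_k$-partition for every $k$.

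*Key words:* graph partitioning, $H$-packing, local search, standard approximation, differential approximation, hardness of approximation.

## 1 Introduction

### 1.1 Definition and hardness of the weighted H-partition problem

Let $H$ be a graph on $[k]=\{1,\dots,k\}$. An instance of the weighted $H$-partition problem ($H$P) is a complete graph on a set $V$ of $kn$ vertices, with rational edge weights. A solution consists of $n$ vertex-disjoint copies of $H$, and their total weight is to be maximized or minimized. The path $P_k$ gives $P_k$P, and the clique $K_k$ gives $K_k$P.

We work with a more general problem. A *block* is an ordered $k$-tuple $A=(a_1,\dots,a_k)$ of distinct vertices, and a solution $T$ is a set of $n$ disjoint blocks. In the problem $\Pi_{k,r}$, blocks have weights of the form
$$W(A)=\sum_{E\subseteq[k],\ |E|\le r} w_E\big((a_i)_{i\in E}\big),$$
where the *terms* $w_E$ are arbitrary rational tables. The objective is $W(T)=\sum_{A\in T}W(A)$.

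Every $H$P is a special case of $\Pi_{k,2}$. We write $K_k^r$P for the special case of $\Pi_{k,r}$ in which each $r$-subset of $V$ has a weight and a block collects the weights of all its $r$-subsets. We also consider $K_{\le k}$P, which asks for a partition into any number of cliques with at most $k$ vertices each, under edge weights of arbitrary sign.

The problem $H$P is **NP**-hard whenever $H$ has a component with at least three vertices [17]. Under the standard ratio, much is known about maximization with nonnegative weights. Hassin and Rubinstein [11] obtain $3/4$ for $P_4$P. Their reduction to the traveling salesman problem, together with [6], gives $\frac45(1-\frac1k)$ for $P_k$P; see [23] for an overview. Arbitrary block weights give weighted $k$-set packing, whose threshold is $(4+o(1))/k$ unless $\mathbf{NP}\subseteq\mathbf{BPP}$ [9,13]. For nonnegative terms on at most $r$ vertices, ratio $1/(r+1)$ follows from the welfare maximization algorithm of Feige et al. [8].

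Far less is known under the differential ratio. Monnot and Toulouse [19] show that the algorithm of [11] achieves $1/2$ for $P_4$P. They also turn a differential ratio $\rho$ for the traveling salesman problem into $\rho/k$ for $P_k$P, which gives $3/(4k)$ by [1]. We know of no earlier differential bound that is independent of $k$, even for paths.

### 1.2 Approximation theory

For a given instance, let $\mathrm{opt}$, $\mathrm{wor}$ and $\mathrm{apx}$ be the values of a best solution, a worst solution and the computed solution. Let $\mathrm{diam}=|\mathrm{opt}-\mathrm{wor}|$. For maximization, a polynomial-time algorithm is a $\rho$-*standard* approximation if it guarantees $\mathrm{apx}\ge\rho\,\mathrm{opt}$. It is a $\rho$-*differential* approximation [4,10] if it guarantees
$$\mathrm{apx}\ge\rho\,\mathrm{opt}+(1-\rho)\,\mathrm{wor}.$$

The differential ratio is unchanged when all weights are negated and the goal is reversed. We therefore always maximize, and all our differential results hold for minimization too. We assume $\mathrm{diam}>0$, since otherwise every solution is optimal.

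With nonnegative weights, a differential guarantee implies the same standard guarantee. The results of [19] raise two questions. Must the differential ratio deteriorate as the parts grow? Is the gap between the two ratios inherent in partition problems?

### 1.3 Organization of the paper

Section 2 proves that $P_k$P is $1/2$-differential approximable for every $k$. Section 3 contains the main result: it analyzes one deterministic algorithm for $\Pi_{k,r}$ under both ratios, and then treats $K_{\le k}$P. Section 4 gives the upper bounds.

The differential results of Sections 3 and 4 are collected below. The algorithms are polynomial for fixed $k$ and $\varepsilon$, with a large exponent. Each hardness result holds for a suitable constant $k$.

| Problem | Achieved for every fixed $k$ | **NP**-hard for some $k$ |
|---|---|---|
| $H$P and $\Pi_{k,2}$ | $1/3-\varepsilon$ | $1/2+\varepsilon$, for $H=K_k$ |
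| $\Pi_{k,r}$ | $1/(r^2+1)-\varepsilon$ | $24/(r+1)^2$, for $r\ge4$ |
| $K_{\le k}$P | $1/2-\varepsilon$ | $1/2+\varepsilon$ |

So the ratio need not deteriorate with $k$. The gap between the two measures is inherent for $r\ge24$, and it then grows linearly with $r$. For graphs $H$, the exact constant between $1/3$ and $1/2$ remains open.

Several ingredients come from earlier work. Building a comparison solution out of the elements used to complete other solutions is a usual device in differential approximation [10,19], and [18] applies it to local optima. Extremal properties of polynomials in a noise parameter are used for constraint satisfaction in [2]. Our reduction uses the partition systems of Feige [7], and for $r=2$ its objective is a degree-one Fourier weight, as in kernel clustering [16].

## 2 From optimal matchings to $P_k$P

For paths, two optimal matchings suffice if they are completed consistently.

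**Lemma 1** *Let $k$ be even, and let $M,M'$ be perfect matchings on $kn$ vertices. One can find in polynomial time a matching $R'$, edge-disjoint from both, such that $M\cup R'$ and $M'\cup R'$ are $P_k$-partitions.*

**Proof.** The two matchings form alternating cycles, where a common edge counts as a cycle of length 2. Label a cycle of length $2\ell$ by $\mathbb Z_{2\ell}$, so that $M$ has the edges $[2i,2i+1]$ and $M'$ has the edges $[2i-1,2i]$. Add the chords $[j,-j]$ for $1\le j<\ell$.

With $M$, the chords form the path $0,1,-1,-2,2,3,\dots,\ell$. The reflection $j\mapsto-j$ exchanges $M$ and $M'$, and it fixes $0$, $\ell$ and every chord. So with $M'$ the chords also form a path from $0$ to $\ell$, and they appear on it in the same order.

Order the cycles, and join vertex $\ell$ of each to vertex $0$ of the next. This gives two Hamiltonian paths with the same edges in even positions. Delete the edges in positions $k,2k,\dots$, and let $R'$ be the remaining edges in even positions. ■

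**Theorem 2** *$P_k$P is $\frac12$-differential approximable for every $k\ge2$, even when $k$ is part of the input.*

**Proof.** Suppose that $k$ is even. Let $M$ be a maximum weight perfect matching, and let $R$ be a maximum weight matching with exactly $n(k-2)/2$ edges. Splitting each optimal path into alternate edges shows that $w(M)+w(R)\ge\mathrm{opt}$. Complete $R$ into a $P_k$-partition with a perfect matching $M'$, and take $R'$ from Lemma 1. Then
$$w(M\cup R')+w(M'\cup R)=w(M)+w(R)+w(M'\cup R')\ge\mathrm{opt}+\mathrm{wor}.$$

Suppose that $k$ is odd. Let $M_0$ be a maximum weight matching with exactly $n(k-1)/2$ edges, so that $2w(M_0)\ge\mathrm{opt}$. Split $V$ into $n$ groups, each labeled by $\mathbb Z_k$, so that $M_0$ joins $x$ to $-x$ for $x\ne0$ in each group. For $a=1,2$, let $M_a$ join $x$ to $a-x$ whenever these differ.

Since $1$ and $2$ are invertible modulo $k$, any two of the three matchings connect each group. Hence any two form a $P_k$-partition, and
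$$w(M_0\cup M_1)+w(M_0\cup M_2)=2w(M_0)+w(M_1\cup M_2)\ge\mathrm{opt}+\mathrm{wor}.$$

In both cases, output the better of the two solutions on the left-hand side. ■

## 3 Approximating $\Pi_{k,r}$ by means of local exchanges

### 3.1 Description of the algorithm

A *$t$-exchange* replaces at most $t$ blocks of a solution by blocks that partition the same vertices. Its *gain* is the resulting change in weight. The exchange that changes nothing is allowed.

We first choose $t$, which depends only on $k$. A *type* is a partition $\tau$ of $[k]$. A *kind* is a pair $(\tau,S)$ with $S\in\tau$. A *profile* is a multiset of kinds whose sets $S$ have total cardinality $k$.

Let $y$ be a nonnegative integer vector indexed by profiles, viewed as a collection of $|y|$ profiles. Call $y$ *balanced* if, for every type $\tau$, all kinds $(\tau,S)$ with $S\in\tau$ occur equally often in this collection. Denote that number by $d_\tau(y)$. Counting positions gives $\sum_\tau d_\tau(y)=|y|$.

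Balanced vectors are the nonnegative integer solutions of a homogeneous integer linear system. By Gordan's lemma [21], there is a finite set $\mathcal G$ of nonzero balanced vectors that generates all of them by addition. Set
$$g=\max_{\gamma\in\mathcal G}|\gamma|,\qquad t=(k+1)g,\qquad K=4|\mathcal G|g^2k^3t.$$
Given $\varepsilon>0$, set $\eta=\varepsilon/(K+1)$ and $L=\lceil2k/\eta\rceil+2$.

---

1. For every family $F$ of at most $L$ disjoint blocks, do:
   - 1.1 extend $F$ arbitrarily to a solution $T$;
   - 1.2 repeat $\lceil n/\eta\rceil$ times: apply to $T\setminus F$ a $t$-exchange of maximum gain.
2. Output the best solution found.

---

The running time is polynomial for fixed $k$ and $\varepsilon$. The algorithm only evaluates $W$, and does not use $r$ or the individual terms. It is exact when $n\le L$, so we assume $n>L$.

### 3.2 Comparison with an optimal solution

Fix an optimal solution $T^*$. The enumeration in step 1 ensures that a bounded number of the remaining blocks can have little effect on the objective.

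**Lemma 3** *There is a family $F\subseteq T^*$ of at most $L$ blocks, a number $\kappa$ and a function $\lambda$ on the vertices outside $F$, such that every block $A$ vertex-disjoint from $F$ satisfies*
$$\Big|W(A)-\kappa-\sum_{v\in A}\lambda(v)\Big|\le k\eta\,\mathrm{diam}.$$

**Proof.** A *swap* takes any two disjoint blocks and exchanges a vertex of one with a vertex of the other. Call it *heavy* if it changes their total weight by more than $\eta\,\mathrm{diam}$ in absolute value.

Take a maximal family of heavy swaps on pairwise disjoint sets of $2k$ vertices. It has fewer than $1/\eta$ members. Otherwise, taking the better side of every swap, or the worse side of every swap, with a common completion, would give two solutions that differ by more than $\mathrm{diam}$.

Let $F$ consist of the blocks of $T^*$ that meet these sets, together with two further blocks $Z=(z_i)$ and $Z'=(z'_i)$ of $T^*$. Then $|F|\le L$. By maximality, no heavy swap uses only vertices that lie outside $F$ or in $Z\cup Z'$.

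Put $\lambda(v)=W(v,z'_2,\dots,z'_k)$ for $v\notin Z'$, and put $A_i=(a_1,\dots,a_i,z_{i+1},\dots,z_k)$. Swapping $z_i$ and $a_i$ between $A_{i-1}$ and $(a_i,z'_2,\dots,z'_k)$ gives
$$|W(A_i)-W(A_{i-1})-\lambda(a_i)+\lambda(z_i)|\le\eta\,\mathrm{diam}.$$
Sum over $i$, and take $\kappa=W(Z)-\sum_i\lambda(z_i)$. ■

Consider the run of the algorithm on this family $F$. Its gains are nonnegative and sum to at most $\mathrm{diam}$. It therefore visits a solution $T\supseteq F$ at which the maximum gain $\Delta$ satisfies
$$0\le n\Delta\le\eta\,\mathrm{diam}.\tag{1}$$
Since $\mathrm{apx}\ge W(T)$, it suffices to bound $W(T)$.

The *type* $\tau(A)$ of a block $A\in T\setminus F$ is the partition of $[k]$ in which $i$ and $j$ are together when $a_i$ and $a_j$ lie in the same block of $T^*$. Let $T_\tau$ be the set of blocks of type $\tau$, and let $m_\tau=|T_\tau|$. For $A,B\in T_\tau$ and $S\in\tau$, let $A[S\leftarrow B]$ be the block with the entries of $B$ in the positions of $S$ and those of $A$ elsewhere. Summing over the types that occur, define
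$$D=\sum_\tau\frac1{m_\tau}\sum_{A,B\in T_\tau}\ \sum_{S\in\tau}\big(W(A)-W(A[S\leftarrow B])\big).$$

**Lemma 4** $\ \mathrm{opt}-W(T)\le D+\varepsilon\,\mathrm{diam}$.

**Proof.** The idea is to insert a few optimal blocks into $T$, and to fill the holes they leave by dismantling random blocks of the appropriate types.

An *atom* is a pair $(A,S)$ with $A\in T\setminus F$ and $S\in\tau(A)$. Its vertices are the $a_i$ with $i\in S$, and its kind is $(\tau(A),S)$. Every block of $T^*\setminus F$ is a disjoint union of atoms, whose kinds form its profile. Let $y$ count the blocks of $T^*\setminus F$ by profile. Then $y$ is balanced, with $d_\tau(y)=m_\tau$. Write $y=\sum_{\gamma\in\mathcal G}\mu_\gamma\gamma$ with nonnegative integers $\mu_\gamma$, and note that $\sum_\gamma\mu_\gamma\le n$.

For each $\gamma$ with $\mu_\gamma>0$, make the following independent uniform draws, with replacement:

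- for each profile $\pi$, draw $\gamma_\pi$ blocks $C\in T^*\setminus F$ of profile $\pi$;
- for each type $\tau$, draw $d_\tau(\gamma)$ blocks $B\in T_\tau$, called *donors*.

Counted with multiplicity, the drawn blocks $C$ contain $d_\tau(\gamma)$ atoms of each kind $(\tau,S)$. For each kind, match these atoms bijectively to the donor draws of type $\tau$, by a rule that ignores the outcomes of the donor draws. Let $B_{A,S}$ be the donor matched to $(A,S)$. Summing over the drawn blocks, the donors and the atoms of the drawn blocks, put
$$X_\gamma=\sum_CW(C)-\sum_BW(B)+\sum_{(A,S)}\big(W(A[S\leftarrow B_{A,S}])-W(A)\big).$$

Give experiment $\gamma$ the weight $\mu_\gamma$. Then each block of $T^*\setminus F$ is drawn once in expectation, and so is each block of $T\setminus F$. Moreover, the donor of an atom is uniform in its type and independent of the atom. Hence
$$\sum_\gamma\mu_\gamma\,\mathbb E X_\gamma=\mathrm{opt}-W(T)-D.\tag{2}$$

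The *footprint* of a draw is the set of blocks of $T$ that it meets. Suppose that the footprints are pairwise disjoint. Then the blocks $A$ and the donors are all distinct. Each atom $(A,S)$ moves to its block $C$, and each donor gives every one of its classes to exactly one block $A$. So $X_\gamma$ is the gain of an exchange on at most $(k+1)|\gamma|\le t$ blocks, and $X_\gamma\le\Delta$.

We next bound the probability that two footprints meet. A footprint has at most $k$ blocks, and these meet at most $k^2$ blocks of $T^*$. Each draw is uniform over at least $\mu_\gamma$ blocks. Two given footprints therefore meet with probability at most $k^2/\mu_\gamma$. There are at most $2g$ draws, so some two footprints meet with probability at most $2g^2k^2/\mu_\gamma$.

For every outcome, $X_\gamma$ contains at most $t$ blocks with a plus sign and equally many with a minus sign. Every vertex occurs equally often with each sign. Thus $\kappa$ and $\lambda$ cancel, and Lemma 3 gives $|X_\gamma|\le2tk\eta\,\mathrm{diam}$. It follows that
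$$\mu_\gamma\,\mathbb EX_\gamma\le\mu_\gamma\Delta+4g^2k^3t\eta\,\mathrm{diam}.$$
By (1), the left-hand side of (2) is at most $(1+K)\eta\,\mathrm{diam}=\varepsilon\,\mathrm{diam}$. ■

Each of the next three theorems follows from a bound on $D$.

### 3.3 $\Pi_{k,r}$ within the standard framework

The algorithm recovers, up to $\varepsilon$, the ratio that follows from [8].

**Theorem 5** *For fixed $k$ and $\varepsilon>0$, the algorithm is a $(\frac1{r+1}-\varepsilon)$-standard approximation for maximizing $\Pi_{k,r}$ with nonnegative terms.*

**Proof.** The difference $W(A)-W(A[S\leftarrow B])$ is at most the sum of the terms of $A$ whose index set $E$ meets $S$. Each $E$ meets at most $r$ classes, so $D\le rW(T)$. Apply Lemma 4, using $\mathrm{diam}\le\mathrm{opt}$. ■

### 3.4 $\Pi_{k,r}$ within the differential framework

We now obtain comparison solutions by redistributing atoms among blocks of the same type.

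**Theorem 6** *For fixed $k$ and $\varepsilon>0$, the algorithm is a $(\frac13-\varepsilon)$-differential approximation for $\Pi_{k,2}$. In particular, this holds for $H$P, for every fixed graph $H$.*

**Proof.** For each kind $(\tau,S)$ independently, permute the atoms of that kind uniformly at random among the blocks of $T_\tau$. The result is always a solution, so its expected weight $G$ is at least $\mathrm{wor}$.

We claim that $D=2(W(T)-G)$. Fix a type $\tau$ and a term $w_E$. If $E$ lies within one class of $\tau$, the term contributes zero to both sides. Otherwise $E=\{i,j\}$ meets two classes, and its contribution to $W(T)-G$ is
$$\sum_{A\in T_\tau}w_E(a_i,a_j)-\frac1{m_\tau}\sum_{A,B\in T_\tau}w_E(a_i,b_j).$$
It contributes the same quantity to $D$ once for each of the two classes. This proves the claim.

Lemma 4 now gives $3W(T)\ge\mathrm{opt}+2\,\mathrm{wor}-\varepsilon\,\mathrm{diam}$. ■

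For larger $r$ we use Markov's inequality for polynomials [3]. It states that if a polynomial $h$ of degree at most $r$ maps $[0,1]$ into an interval of length $\ell$, then $|h'|\le r^2\ell$ on $[0,1]$.

**Theorem 7** *For fixed $k$ and $\varepsilon>0$, the algorithm is a $(\frac1{r^2+1}-\varepsilon)$-differential approximation for $\Pi_{k,r}$.*

**Proof.** Index each $T_\tau$ by $\mathbb Z_{m_\tau}$. Draw a uniform $s_\tau\in\mathbb Z_{m_\tau}$ and pair block $i$ with block $s_\tau-i$. A block paired with itself is left unchanged. For each other pair $\{A,B\}$ and each $S\in\tau$, exchange the entries of $A$ and $B$ in the positions of $S$, independently with probability $x$. Let $h(x)$ be the expected weight of the resulting solution.

Each term in each block depends on at most $r$ of these decisions. So $h$ is a polynomial of degree at most $r$. Each pair undergoes a 2-exchange, whose gain is at most $\Delta$. By (1),
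$$\mathrm{wor}\le h(x)\le W(T)+\eta\,\mathrm{diam}\qquad(0\le x\le1).$$

The derivative $h'(0)$ is the expected sum of the effects of the single exchanges. The partner of each block is uniform in its type, so $h'(0)=-D$. Markov's inequality gives
$$D\le r^2\big(W(T)-\mathrm{wor}+\eta\,\mathrm{diam}\big).$$
With Lemma 4 and $\eta\le\varepsilon$, we obtain
$$(r^2+1)(W(T)-\mathrm{wor})\ge\big(1-(r^2+1)\varepsilon\big)\mathrm{diam}.\qquad■$$

### 3.5 Cliques of at most $k$ vertices

When the number of parts is free, no donors are needed.

**Theorem 8** *For fixed $k$ and $\varepsilon>0$, $K_{\le k}$P is $(\frac12-\varepsilon)$-differential approximable.*

**Proof.** A move takes at most $k$ vertices out of their parts and makes them a new part. Start from any partition and apply a best move $\lceil|V|/\varepsilon\rceil$ times. A move of gain zero always exists. Hence at some visited partition $T$, every move gains at most $\varepsilon\,\mathrm{diam}/|V|$.

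Sum the gains of the moves given by the parts of an optimal partition $T^*$. An edge of $T$ is subtracted once if its ends share a part of $T^*$, and twice otherwise. Writing $T\wedge T^*$ for the common refinement, we get
$$\mathrm{opt}-2w(T)+w(T\wedge T^*)\le\varepsilon\,\mathrm{diam}.$$
The common refinement is feasible, so its weight is at least $\mathrm{wor}$. ■

## 4 Limits of differential approximation

We build a set system in which an almost exact cover is hard to find. We then use a polynomial of degree at most $r$ to reward the parts that are close to one of its sets.

### 4.1 From 2-to-1 games to set systems

A *2-to-1 game* is a bipartite multigraph with a left alphabet $\Sigma$ and a right alphabet $\Gamma$. Each edge $e$ carries a map $\pi_e:\Sigma\to\Gamma$ under which every letter has at most two preimages. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end. The *value* of the game is the largest fraction of edges that a labeling satisfies.

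We use the 2-to-1 theorem with imperfect completeness [5,15]. For every $\xi>0$, there are alphabets of constant size for which it is **NP**-hard to distinguish value at least $1-\xi$ from value at most $\xi$.

The next lemma applies two standard transformations, degree reduction (see [20]) and smoothing [14].

**Lemma 9** *For every $\xi>0$ and every positive integer $J$, this hardness holds for games with constant alphabets such that:*

*(i) each side is regular, of constant degree;*

*(ii) for every left vertex and all labels $\ell\ne\ell'$, at most a fraction $1/J$ of its edges have $\pi_e(\ell)=\pi_e(\ell')$.*

**Proof.** Start from the theorem with parameter $\xi/2$.

• For (i): On the set of edges at each vertex, put a $d_0$-regular multigraph whose normalized adjacency matrix has norm at most $\zeta$ on zero-sum vectors. Such expanders can be built in polynomial time, with $d_0$ depending only on $\zeta$ [12].

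The new game has a left copy and a right copy of every old edge. For every old edge $e$, take every neighbor $e'$ of $e$ in the expander at its left end, and every neighbor $e''$ at its right end. Join the left copy of $e'$ to the right copy of $e''$, with the map $\pi_e$. All degrees equal $d_0^2$, and the value does not decrease.

Conversely, a labeling of the new game gives each old vertex a distribution of labels, namely that of the copies at this vertex. On average over $e$, the label distribution among the expander neighbors of $e$ is within $\zeta$ of it in Euclidean norm. Label the old vertices independently from their distributions. This shows that the new value exceeds the old by at most $\zeta(\sqrt{|\Sigma|}+\sqrt{|\Gamma|})$. Choose $\zeta$ to make this at most $\xi/2$.

• For (ii): Take as left vertices the $J$-tuples of left vertices. An edge chooses a coordinate and an old edge at that coordinate, and leads to the tuple in which this coordinate is replaced by the right end. Labels are tuples. The map applies the old map in the chosen coordinate and the identity elsewhere.

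The maps remain 2-to-1, and (i) is preserved. Two distinct labels can have the same image for at most one choice of coordinate, which gives (ii). Fixing the chosen coordinate and the other entries leaves a copy of the old game, so the value does not increase. Labeling coordinatewise shows that it does not decrease. ■

Let $\delta$ be the reciprocal of a large integer, and set
$$q=8/\delta^3,\qquad J=4q^7,\qquad b=2q/\delta^2,\qquad \xi=\delta/(qb)^2.$$
Take a game from Lemma 9.

A *player* is a triple $u=(X,i,c)$, where $X$ is a left vertex, $i\in[q]$ and $c\in[J]$. A *gadget* $z$ consists of a right vertex $Y$ and a sequence $(e_1,c_1),\dots,(e_q,c_q)$, where each $e_i$ is an edge at $Y$ and $c_i\in[J]$. Its $i$th player is $(X_i,i,c_i)$, where $X_i$ is the left end of $e_i$. Let $n$ be the number of players. All players lie in the same constant number $d$ of gadgets.

Let $V$ be the set of pairs $(z,x)$, where $z$ is a gadget and $x\in[q]^\Gamma$. For a player $u=(X,i,c)$ and a label $\ell\in\Sigma$, define
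$$\Omega_u=\{(z,x): u\text{ is a player of }z\},\qquad C_{u,\ell}=\{(z,x)\in\Omega_u: x_{\pi_{e_i}(\ell)}=i\}.$$
Put $k=dq^{|\Gamma|-1}$, which is a constant. Then $|C_{u,\ell}|=k$, $|\Omega_u|=qk$ and $|V|=kn$. Every vertex lies in exactly $q$ of the sets $\Omega_u$.

**Property 10** *For $u\ne u'$, we have $|\Omega_u\cap\Omega_{u'}|\le q^{-6}k/4$. For $(u,\ell)\ne(u',\ell')$, we have $|C_{u,\ell}\cap C_{u',\ell'}|\le\delta^3k/4$.*

**Proof.** Distinct players with the same index $i$ share no gadget. Otherwise, the coordinate $c$ of $u'$ restricts them to at most $d/J$ common gadgets. So $|\Omega_u\cap\Omega_{u'}|\le qk/J$, which gives both bounds for $u\ne u'$. For $u=u'$, Lemma 9(ii) bounds the intersection by $k(1/J+1/q)\le2k/q$. ■

The following lemma adapts the coverage argument of [7].

**Lemma 11** *If the game has value at most $\xi$ and $0\le\theta\le2/\delta$, then any collection of at most $\theta n$ sets $C_{u,\ell}$ covers at most $(1-e^{-\theta}+3\delta)kn$ vertices.*

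**Proof.** The collection gives each player a list of labels. At most $\theta n/b\le\delta n/q$ players have more than $b$ labels. Their sets $\Omega_u$ contain at most $\delta kn$ vertices in total. Empty their lists.

Fix $i\ne i'$. Let $\alpha$ be the fraction of gadgets in which the lists of the $i$th and $i'$th players have a common image under $\pi_{e_i}$ and $\pi_{e_{i'}}$. Label the game at random as follows, using arbitrary labels when a list is empty.

- A left vertex $X$ picks $c$, and then a label from the list of $(X,i,c)$.
- A right vertex picks an incident edge $e'$, with left end $X'$, and picks $c'$. It then takes the image under $\pi_{e'}$ of a label from the list of $(X',i',c')$.

This satisfies an expected fraction at least $\alpha/b^2$ of the edges, so $\alpha\le b^2\xi$. Hence at most a fraction $q^2b^2\xi=\delta$ of the gadgets contain two players with a common image.

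In any other gadget, each coordinate of $x$ is used by at most one player. If the lists of its players have total size $m$, then a fraction at least $(1-1/q)^m$ of its vertices is uncovered. Over all gadgets, $m$ has average at most $q\theta$. By convexity, the uncovered fraction of $V$ is at least
$$(1-1/q)^{q\theta}-\delta\ \ge\ e^{-\theta-\theta/(q-1)}-\delta\ \ge\ e^{-\theta}-2\delta.$$
Restoring the emptied lists covers at most a further fraction $\delta$. ■

### 4.2 From set systems to weights

Fix a polynomial $\psi$ with rational coefficients that is convex on $\mathbb R$ and satisfies $\psi(0)=\psi'(0)=0$ and $\psi(1)=1$. Put
$$\beta(\psi)=\int_0^1\psi''(y)\,(1-y+y\ln y)\,dy.$$
In this subsection, constants hidden by $O(\cdot)$ depend only on $\psi$.

For $A\subseteq V$, define
$$s_{u,\ell}(A)=\frac{|A\cap C_{u,\ell}|}{k}-\frac{|A\cap\Omega_u|}{qk},\qquad \Phi(A)=\sum_{u,\ell}\psi\big(s_{u,\ell}(A)\big).$$
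Since $\psi\ge0$, we have $\Phi\ge0$. The next lemma shows that $\Phi(A)$ essentially comes from large intersections with the sets $C_{u,\ell}$.

**Lemma 12** *Let $|A|=ak$ with $a\le1$. Then $A$ contains disjoint subsets, called pieces, of sizes $p_jk\ge\delta k/2$, each contained in some $C_{u,\ell}$, such that*
$$\Phi(A)\le\sum_j\psi(p_j)+O(\delta^{2/3})\,a.$$

**Proof.** We use the following observation twice. Let $1/\gamma$ be a positive integer. Consider subsets of $A$ of size greater than $\gamma k$, whose pairwise intersections have size at most $\gamma^3k/4$. There are fewer than $2/\gamma$ of them, since $2/\gamma$ of them would cover more than $2k-\gamma k/2>k$ vertices. So each shares at most a fraction $\gamma/2$ of its vertices with the others.

• *Large coefficients.* Write $s_{u,\ell}=s_{u,\ell}(A)$. Since $s_{u,\ell}\ge-1/q$, the condition $|s_{u,\ell}|>\delta$ implies $|A\cap C_{u,\ell}|\ge s_{u,\ell}k>\delta k$. By Property 10, the observation applies to these intersections with $\gamma=\delta$. Remove from each the vertices that it shares with the others, and take what remains as a piece.

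If the piece for $(u,\ell)$ has size $pk$, then $p\ge\delta/2$ and $s_{u,\ell}\le(1+\delta)p$. Therefore $\psi(s_{u,\ell})\le\psi(p)+\psi'(1)\delta p$. In total, the large coefficients contribute at most $\sum_j\psi(p_j)+O(\delta)a$.

• *Small coefficients.* For a player $u$ with index $i$, let $\Lambda$ be the set of labels with $|s_{u,\ell}|\le\delta$. Put
$$\sigma_u^2=\sum_{\ell\in\Lambda}s_{u,\ell}^2,\qquad a_u=|A\cap\Omega_u|/k,\qquad \delta_u=\min(\delta,a_u).$$
Then $|s_{u,\ell}|\le\delta_u$ for $\ell\in\Lambda$. Since $\psi(s)=O(s^2)$ on $[-1,1]$, it remains to prove $\sum_u\sigma_u^2=O(\delta^{2/3})a$.

The function $f=\sum_{\ell\in\Lambda}s_{u,\ell}(\mathbf 1_{C_{u,\ell}}-\mathbf 1_{\Omega_u}/q)$ is supported on $\Omega_u$, and its sum over $A$ is $k\sigma_u^2$. On each gadget of $u$ it has the form
$$\sum_{j\in\Gamma}t_j\big(\mathbf 1[x_j=i]-1/q\big).$$
Because the maps are 2-to-1, we have $\sum_jt_j^2\le2\sigma_u^2$ and $|t_j|\le2\delta_u$.

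For uniform $x$, the variables $\mathbf 1[x_j=i]-1/q$ are independent and centered. Their second and fourth moments are at most $1/q$. So the average of $f^4$ on $\Omega_u$ is at most $12\sigma_u^4/q^2+8\delta_u^2\sigma_u^2/q$. Hölder's inequality gives
$$\sigma_u^8\le a_u^3\big(12\sigma_u^4/q+8\delta_u^2\sigma_u^2\big).$$
Bounding the bracket by twice its larger summand yields
$$\sigma_u^2\le a_u\big(5\sqrt{a_u/q}+3\delta_u^{2/3}\big).\tag{3}$$

We have $\sum_ua_u=qa$. By (3), the players with $a_u\le q^{-2}$ contribute at most $qa\cdot8q^{-4/3}=4\delta a$. For the other players, apply the observation to the sets $A\cap\Omega_u$ with $\gamma=q^{-2}$. Their values $a_u$ then sum to at most $2a$, so by (3) they contribute $O(\delta^{2/3})a$. ■

For a partition $T$ of $V$, write $\Phi(T)=\sum_{A\in T}\Phi(A)$.

**Lemma 13**

*(i) If the game has value at least $1-\xi$, some partition $T$ into $k$-sets has $\Phi(T)\ge(1-O(\delta))n$.*

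*(ii) If the game has value at most $\xi$, every partition $T$ into sets of size at most $k$ has $\Phi(T)\le(\beta(\psi)+O(\delta^{2/3}))n$.*

**Proof.**

• For (i): Take an optimal labeling, and give each player $u$ the label $\ell(u)$ of its left vertex. In a gadget whose $q$ edges are all satisfied, the sets $C_{u,\ell(u)}$ of its players partition the vertices. Distribute the vertices accordingly. The other gadgets form a fraction at most $q\xi\le\delta$; split each of them equally among its players.

Every player receives a $k$-set $A_u\subseteq\Omega_u$. The average of $s_{u,\ell(u)}(A_u)$ is at least $1-\delta-1/q$. The claim follows from $\psi\ge0$ and $\psi(s)\ge1-\psi'(1)(1-s)$.

• For (ii): Apply Lemma 12 to every part. This gives at most $2n/\delta$ disjoint pieces, of sizes $p_jk$. Fix $y\in(0,1]$, and let $\theta n$ be the number of pieces with $p_j>y$. By Lemma 11,
$$\sum_j(p_j-y)^+\le n(1-e^{-\theta}-\theta y+3\delta)\le n(1-y+y\ln y+3\delta).$$
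For $p\in[0,1]$ we have $\psi(p)=\int_0^1\psi''(y)(p-y)^+dy$, and $\psi''\ge0$. Integrating gives $\sum_j\psi(p_j)\le n(\beta(\psi)+O(\delta))$. The errors from Lemma 12 sum to $O(\delta^{2/3})n$. ■

### 4.3 Graphs and hypergraphs within the differential framework

Because $\Phi\ge0$, a $\rho$-differential approximation for the objective $\Phi$ returns a value of at least $\rho\,\mathrm{opt}$. If $\rho>\beta(\psi)$ and $\delta$ is small enough, it therefore distinguishes the two cases of Lemma 13. It remains to choose $\psi$ and to express $\Phi$ by weights.

**Theorem 14** *For every $\varepsilon\in(0,\frac12)$ there is a constant $k$ such that neither $K_k$P nor $K_{\le k}$P is $(\frac12+\varepsilon)$-differential approximable, unless $\mathbf P=\mathbf{NP}$.*

**Proof.** Take $\psi(s)=s^2$, for which $\beta(\psi)=1/2$. Expanding the squares writes $\Phi(A)$ as a sum of weights on the pairs of $A$ and weights on the vertices of $A$. The vertex weights add the same amount to every partition. Dropping them does not change differential ratios. ■

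Together, Theorems 8 and 14 identify $1/2$ as the threshold for $K_{\le k}$P over all fixed $k$.

**Theorem 15** *For every $r\ge4$ there is a constant $k$ such that $K_k^r$P is not $\frac{24}{(r+1)^2}$-differential approximable, unless $\mathbf P=\mathbf{NP}$. This holds even for nonnegative weights.*

**Proof.** Let $m=\lfloor r/2\rfloor$ and $M=m(m+2)$. The orthogonal polynomial of degree $m$ for the measure $x\,dx$ on $[0,1]$ is the Jacobi polynomial [22]
$$p(x)={}_2F_1(-m,m+2;2;x)=1-\frac M2x+\frac{M(M-3)}{12}x^2-\cdots.$$
Its zeros $x_1<\dots<x_m$ lie in $(0,1)$. The displayed coefficients give $\sum_i1/x_i=M/2$ and $\sum_i1/x_i^2=M(M+6)/12$. Since $\sum_i1/x_i^2\le x_1^{-1}\sum_i1/x_i$, we obtain
$$x_1\le\frac6{M+6}<\frac{24}{(r+1)^2}.$$

Put $Q(x)=p(x)/(x-x_1)$. As $Q$ has degree $m-1$, it is orthogonal to $p$. That is,
$$\int_0^1x^2Q(x)^2dx=x_1\int_0^1xQ(x)^2dx.$$

Define $\psi$ by $\psi(0)=\psi'(0)=0$, with $\psi''(y)$ proportional to $Q(1-y)^2$ and scaled so that $\psi(1)=\int_0^1\psi''(y)(1-y)\,dy=1$. Then $\psi$ is convex and has degree $2m\le r$. Since $1-y+y\ln y\le(1-y)^2$, we have $\beta(\psi)\le x_1$. Replacing $Q$ by a nearby polynomial with rational coefficients makes $\psi$ rational and keeps $\beta(\psi)<24/(r+1)^2$.

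Take $\delta$ small enough that also $k\ge r$. The function $\Phi(A)$ is a polynomial of degree at most $r$ in the indicator variables of $A$. So $\Phi(A)=\sum_{S\subseteq A,\,|S|\le r}c_S$, with coefficients computable in polynomial time. Give each $r$-set $E$ the weight
$$w(E)=\sum_{S\subseteq E}c_S\Big/\binom{k-|S|}{r-|S|}.$$
Every $k$-set $A$ then has weight $\Phi(A)$. Finally, add a common constant to make all weights nonnegative. This shifts the value of every solution equally. ■

For $r\ge24$ we have $24/(r+1)^2<1/(r+1)$. Let $k$ be as in Theorem 15, and consider maximizing $K_k^r$P with nonnegative weights. By Theorem 5, this problem has a standard ratio that no polynomial-time algorithm can match under the differential measure, unless $\mathbf P=\mathbf{NP}$.
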